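\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ssig}{\boldsymbol{\sigma}}
\newcommand{\oavi}{\textnormal{\texttt{OAVI}}}
\newcommand{\svm}{\textnormal{\texttt{SVM}}}
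\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\mathspan}{span}
\DeclareMathOperator{\abs}{abs}

\title{Short Proofs of the Generalization Bounds for the\\ Approximate Vanishing Ideal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{oracle approximate vanishing ideal algorithm} (\oavi{}) of Wirth and Pokutta finds
polynomials that are small on a sample. Its main guarantees are that these polynomials stay small on
unseen data and that a linear classifier built on their absolute values obeys a margin bound. We give
short proofs of both. The first guarantee follows from Hoeffding's inequality and a union bound once
the square in the loss is expanded. For the second, we express the margin loss through absolute
values as well. Both uses of the contraction principle in the original proof then reduce to sorting
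two numbers. We need no additional assumptions, obtain smaller constants, and lower the explicit
complexity term from order $k\log(nk)$ to order $\log(2k)\log(2n)$, where $n$ is the number of
features and $k$ bounds the number of terms that the algorithm retains.
\end{abstract}

\section{Introduction}

Polynomial equations that hold on one class of a data set and fail on another are useful features
for classification. Given a sample $X = (\xx_1,\ldots,\xx_m)$ of points in $\R^n$, the polynomials
that are zero on all of $X$ form the \emph{vanishing ideal} $\cI_X$. For noisy data, one asks only
that the polynomials be small on $X$. The \emph{oracle approximate vanishing ideal algorithm}
(\oavi{}) of \citet{WP} computes such polynomials $g_1,\ldots,g_r$, called \emph{generators}, and
passes the features $|g_1(\xx)|,\ldots,|g_r(\xx)|$ to a linear kernel \emph{support vector machine}
(\svm{}).

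Since the generators are fitted to $X$, it is not obvious that they say anything about a new point.
The main theoretical result of \citet{WP} is that they do, provided that their coefficient vectors
are bounded in $\ell_1$-norm, as is the case when the oracle is a conditional gradients method. The
result has two parts, the \emph{vanishing property} (their Theorem~6.3) and the \emph{margin bound}
(their Theorem~6.7). The original proofs pass through general theorems for Lipschitz losses. However,
as functions of the coefficients, the two losses involve only a square and absolute values, and each
of these can be handled directly.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Vanishing Property:} We prove a two-sided version by expanding a square. The proof
needs no Rademacher complexity, symmetrization, contraction principle, or bounded differences
inequality. The constants $4$ and $12$ become $\sqrt2$ and $2$.

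\item \textbf{Margin Bound:} We prove a version for any number of generators. One lemma, whose proof
compares a maximum and a minimum, replaces two different contraction inequalities. The only result
that we quote in this proof is McDiarmid's inequality, and we apply it once.

\item \textbf{Terms Instead of Order Ideals:} Both proofs work with one fixed set of terms instead of
a family of order ideals. This makes the explicit bounds logarithmic in $k$.
\end{enumerate}
No lemma of \citet{WP} is used.

\subsection{Related Works}

\citet{WP} bound the empirical Rademacher complexities of two hypothesis classes with the lemma of
\citet{Massart} and then apply Theorems~11.3 and~5.8 of \citet{Mohri}. Each of these theorems rests
on symmetrization, two applications of McDiarmid's inequality, and the one-sided contraction lemma,
for which see also \citet{MZ}. Their margin bound additionally uses the two-sided contraction
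principle of \citet[Theorem~4.12]{LT91}. \citet{WKP} refer to the original paper for both guarantees,
and \citet{Pelleriti} derive a different bound for a related architecture from spectral complexity.
We know of no other proof of the two theorems.

Several of our ingredients come from other settings. Bounding a quadratic form on an $\ell_1$-ball by
the largest entry of its matrix is a standard step in the analysis of constrained least squares
\citep{JN,GR}. The closest version is that of \citet[Equation~(8)]{Chatterjee}, and our proof of the
vanishing property transfers this step to \oavi{}.

For the margin bound, the use of concentration and symmetrization follows \citet{KP} and \citet{BM}.
The closest argument is that of \citet{GRS} for $\ell_1$-bounded networks, from which we take the idea
of removing a layer inside an exponential moment. They quote the Ledoux--Talagrand inequality for
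this step, whereas we use Lemma~\ref{lemma:sorting}. For convex test functions, that lemma is a
special case of the comparison theorems of \citet{LT89,LT91}, and conditioning on all signs but one is
their method. It is also reminiscent of compressions on the discrete cube \citep{Kleitman}. Writing
the margin loss as a difference of two convex functions is familiar from optimization
\citep{Collobert}. Our observation is that, after such a rewriting, only the comparison for the
absolute value is needed, and that this case is immediate.

Finally, the union of all order ideals of a given size is known in approximation theory as a
\emph{hyperbolic cross} \citep[Lemma~3]{CMN}. Estimates of its size such as Lemma~\ref{lemma:size}
are known as well, see \citet{KSU} and \citet{CD}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:oavi} recalls \oavi{} and identifies the
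terms that can occur in its output. Section~\ref{sec:bounds} proves the two generalization bounds.
Section~\ref{sec:discussion} compares the proofs with the original ones.

\section{Preliminaries}\label{sec:prelim}

Let $k,m,n$ be positive integers and let $\cP$ be the ring of real polynomials in $n$ variables. A
\emph{term} is a monomial with coefficient $1$. For a polynomial $g=\sum_t c_t t$, we write
$\|g\|_1 := \sum_t |c_t|$. An \emph{order ideal} is a set of terms that is closed under taking
divisors, and $\Xi_k$ is the set of order ideals with $k$ elements.

The sample $X=(\xx_1,\ldots,\xx_m)$ is drawn i.i.d.\ from a distribution $\cD$ on
$\cX\subseteq[-1,1]^n$. In particular, every term maps $\cX$ into $[-1,1]$. For a bounded measurable
function $\varphi\colon\cX\to\R$, let $\varphi(X):=(\varphi(\xx_1),\ldots,\varphi(\xx_m))^\intercal$
and
\[
  \mse(\varphi,X) := \frac1m\sum_{i=1}^m \varphi(\xx_i)^2,
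  \qquad
  \Delta(\varphi) := \E_{\xx\sim\cD}[\varphi(\xx)] - \frac1m\sum_{i=1}^m \varphi(\xx_i).
\]
Note that $\Delta$ is linear. We fix $\delta\in(0,1)$, as a claim that holds with probability at
least $1-\delta$ is vacuous for $\delta\geq1$. We quote two classical results, both valid for all
$\eta>0$.

\begin{lemma}[\citealp{Hoeffding}]\label{lemma:hoeffding}
For measurable $\varphi\colon\cX\to[-1,1]$, it holds that
$\P[|\Delta(\varphi)|>\eta]\leq 2e^{-m\eta^2/2}$.
\end{lemma}

\begin{lemma}[\citealp{McDiarmid}]\label{lemma:mcdiarmid}
Let $Z$ be a measurable function of $X$ that changes by at most $1/m$ when one sample point is
replaced. Then, $\P[Z>\E[Z]+\eta]\leq e^{-2m\eta^2}$.
\end{lemma}

\section{The Algorithm (\oavi{})}\label{sec:oavi}

\subsection{Algorithm Overview}

Besides $X$, the algorithm receives parameters $1>\psi\geq\epsilon\geq0$ and $\tau\geq2$. It starts
from $\cO=\{1\}$ and $\cG=\emptyset$. For $d=1,2,\ldots$, it forms the \emph{border} of degree $d$,
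which consists of the terms of degree $d$ whose proper divisors all lie in $\cO$. If the border is
empty, it stops. Otherwise, it visits the border terms $u$ in increasing degree-lexicographical
order. For each of them, an oracle returns a polynomial
\begin{equation}\label{eq:oracle}
  g = u+\sum_{t\in\cO}c_t t \qquad\text{with}\qquad \sum_{t\in\cO}|c_t|\leq\tau-1
\end{equation}
that minimizes $\mse(g,X)$ among all such polynomials up to an additive error $\epsilon$. If
$\mse(g,X)\leq\psi$, then $g$ joins $\cG$. If not, then $u$ joins $\cO$. As in \citet{WP}, the
generalization bounds concern runs that are stopped early enough that $|\cO|\leq k-1$.

\subsection{Analysis}

The set $\cO$ depends on the sample, but all terms of the output lie in a finite set that does not.

\begin{definition}[Hyperbolic cross]
Let $\cC_k$ be the set of terms with at most $k$ divisors and let $N_k:=|\cC_k|$.
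\end{definition}

\begin{lemma}[Terms of generators]\label{lemma:terms}
If \oavi{} is stopped with $|\cO|\leq k-1$, then every $g\in\cG$ satisfies $g\in\mathspan(\cC_k)$ and
$\|g\|_1\leq\tau$. Moreover, $\cC_k=\bigcup_{\cU\in\Xi_k}\cU$, so that $1\leq N_k\leq k|\Xi_k|$.
\end{lemma}
\begin{proof}
Each term of $g$ is $1$ or was once a border term. Its proper divisors therefore lie in $\cO$, and it
has at most $|\cO|+1\leq k$ divisors. The norm bound follows from \eqref{eq:oracle}. A member of an
order ideal of size $k$ has at most $k$ divisors. Conversely, the divisors of $t\in\cC_k$ form an
order ideal, which we can enlarge to size $k$ by repeatedly adding a missing term of least degree.
\end{proof}

Lemma~\ref{lemma:terms} is all that Section~\ref{sec:bounds} requires. The next lemma serves only to
make the bounds explicit.

\begin{lemma}[Upper bound on $N_k$]\label{lemma:size}
It holds that $\log N_k\leq 1+(2+\log_2 n)\log k$.
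\end{lemma}
\begin{proof}
Let $s=2+\log_2 n$. The term with exponents $a_1-1,\ldots,a_n-1$ has $a_1\cdots a_n$ divisors. Since
$a^{-s}\leq a^{-2}/n$ for $a\geq2$,
\[
  N_k\leq\sum_{a_1,\ldots,a_n\geq1}\Big(\frac{k}{a_1\cdots a_n}\Big)^s
  = k^s\Big(1+\sum_{a\geq2}a^{-s}\Big)^n\leq k^s\Big(1+\frac1n\Big)^n\leq e k^s. \qedhere
\]
\end{proof}

For completeness, we also record the algebraic guarantee for exact data
\citep[Theorem~4.5]{WP}. It is not used later, and the proof is the classical argument behind the
algorithm of \citet{MB}.

\begin{theorem}[Generating set]
Run \oavi{} on any $m$ points $X$ of $\R^n$ with $\psi=\epsilon=0$ and $\tau=\infty$, without early
stopping. Then, $\cP=\langle\cG\rangle+\mathspan(\cO)$ and $\langle\cG\rangle=\cI_X$.
\end{theorem}
\begin{proof}
A term $u$ joins $\cO$ only if $u(X)$ is outside the span of the vectors $t(X)$, $t\in\cO$. These
vectors thus stay linearly independent, so $|\cO|\leq m$ and the run ends. Suppose that $t$ is the
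smallest term outside $V:=\langle\cG\rangle+\mathspan(\cO)$, and let $u$ have least degree among the
divisors of $t$ outside $\cO$. Every non-constant divisor of $u$ lies in the border of its degree, so
the algorithm reached $u$. As $u\notin\cO$, it is the leading term of some $g\in\cG$. All terms of
$t-(t/u)g$ are smaller than $t$, which gives the contradiction $t\in V$. Hence, $V=\cP$. The second
claim follows because $\langle\cG\rangle\subseteq\cI_X$ and, by linear independence,
$\cI_X\cap\mathspan(\cO)=\{0\}$.
\end{proof}

\section{Generalization Bounds}\label{sec:bounds}

In each of the two subsections, we prove a bound in terms of $N_k$ and then deduce the statement of
\citet{WP}.

\subsection{Vanishing on Out-Sample Data}

The square of a polynomial is a linear combination of products of its terms, so it suffices to
control $\Delta$ on finitely many products.

\begin{theorem}[Vanishing property]\label{thm:vanishing}
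With probability at least $1-\delta$, all $g\in\mathspan(\cC_k)$ satisfy
\[
  \Big|\E_{\xx\sim\cD}[g(\xx)^2]-\mse(g,X)\Big|
  \leq \|g\|_1^2\sqrt{\frac{2\log(2N_k^2\delta^{-1})}{m}}.
\]
\end{theorem}
\begin{proof}
Let $\eta$ denote the square root. By Lemma~\ref{lemma:hoeffding} and a union bound, with probability
at least $1-2N_k^2e^{-m\eta^2/2}=1-\delta$, we have $|\Delta(tu)|\leq\eta$ for all $t,u\in\cC_k$. On
this event, every $g=\sum_{t\in\cC_k}c_t t$ satisfies
\[
  |\Delta(g^2)| = \Big|\sum_{t,u\in\cC_k}c_tc_u\,\Delta(tu)\Big|\leq\|g\|_1^2\,\eta. \qedhere
\]
\end{proof}

\begin{corollary}[{\citealp[Theorem~6.3]{WP}}]
Let $(\cG,\cO)$ be the output of \oavi{} on $X$, stopped so that $|\cO|\leq k-1$. With probability at
least $1-\delta$, all $g\in\cG$ satisfy
\[
  \E_{\xx\sim\cD}[g(\xx)^2]\leq\mse(g,X)
  +4\tau^2\sqrt{\frac{2\log(2k|\Xi_k|)}{m}}+12\tau^2\sqrt{\frac{\log(2\delta^{-1})}{2m}}.
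\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:vanishing} with Lemma~\ref{lemma:terms} and
\[
  \sqrt{\frac{2\log(2N_k^2\delta^{-1})}{m}}
  \leq\sqrt2\,\sqrt{\frac{2\log N_k}{m}}+2\sqrt{\frac{\log(2\delta^{-1})}{2m}}. \qedhere
\]
\end{proof}

\subsection{Margin Bound for the Linear Kernel \svm{}}

Fix $\Lambda,\rho>0$ and a measurable target function $f\colon\cX\to\{-1,+1\}$. Linear classifiers
with $\ell_1$-bounded weights on the features $|g|$ belong to
\begin{equation}\tag{HC}
  \cH:=\Big\{\xx\mapsto\sum_{j=1}^r w_j|g_j(\xx)| \colon
  r\geq1,\ \sum_{j=1}^r|w_j|\leq\Lambda,\ g_j\in\mathspan(\cC_k),\ \|g_j\|_1\leq\tau\Big\}.
\end{equation}
The members with rational coefficients are uniformly dense in $\cH$, so the suprema below are
measurable.

\begin{definition}[Margin loss]
For $h\in\cH$, let $\ell_h(\xx):=\min\{1,\max\{0,1-f(\xx)h(\xx)/\rho\}\}$ and
$\hat R_{X,f,\rho}(h):=\frac1m\sum_{i=1}^m\ell_h(\xx_i)$.
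\end{definition}

The function $z\mapsto\rho+|z-\rho|-|z|$ equals $2\rho$ for $z\leq0$, equals $2(\rho-z)$ for
$0\leq z\leq\rho$, and is zero for $z\geq\rho$. Taking $z=f(\xx)h(\xx)$ and using $|f(\xx)|=1$ gives
\begin{equation}\label{eq:ramp}
  2\rho\,\ell_h(\xx)=\rho+|h(\xx)-\rho f(\xx)|-|h(\xx)|.
\end{equation}
Thus, the loss and the features share the same nonlinearity, and one lemma removes both. For a
non-empty bounded set $A\subseteq\R^m$ and $\ssig\in\{-1,1\}^m$, let
\[
  S_A(\ssig):=\sup_{\va\in A}\sum_{i=1}^m\sigma_ia_i
  \qquad\text{and}\qquad
  \abs(A):=\{(|a_1|,\ldots,|a_m|)^\intercal\colon\va\in A\}.
\]
From now on, $\ssig$ is uniformly distributed and independent of all samples.

\begin{lemma}[Sorting]\label{lemma:sorting}
For every non-decreasing $F\colon\R\to\R$, it holds that
$\E_{\ssig}[F(S_{\abs(A)}(\ssig))]\leq\E_{\ssig}[F(S_A(\ssig))]$.
\end{lemma}
\begin{proof}
Since $A$ is arbitrary, it suffices to take absolute values in a single coordinate $i$ and to iterate.
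Fix all signs except $\sigma_i$ and let $b(\va):=\sum_{j\neq i}\sigma_ja_j$. Before the change, the
supremum takes the two equally likely values $p_\pm:=\sup_{\va\in A}(b(\va)\pm a_i)$. Afterwards, it
takes the two equally likely values
\[
  \sup_{\va\in A}\big(b(\va)+|a_i|\big)=\max\{p_+,p_-\}
  \qquad\text{and}\qquad
  \sup_{\va\in A}\big(b(\va)-|a_i|\big)\leq\min\{p_+,p_-\}.
\]
Hence, the average of $F$ does not increase.
\end{proof}

\begin{theorem}[Margin bound]\label{thm:margin}
With probability at least $1-\delta$, all $h\in\cH$ satisfy
\[
  \P_{\xx\sim\cD}[\sgn(h(\xx))\neq f(\xx)]\leq\hat R_{X,f,\rho}(h)
  +\frac{2\Lambda\tau}{\rho}\sqrt{\frac{2\log(4N_k)}{m}}+\sqrt{\frac{\log(\delta^{-1})}{2m}}.
\]
\end{theorem}
\begin{proof}
The loss $\ell_h$ takes values in $[0,1]$ and equals $1$ at misclassified points. The left-hand side
is therefore at most $\hat R_{X,f,\rho}(h)+Z$, where $Z:=\sup_{h\in\cH}\Delta(\ell_h)$. Replacing one
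sample point changes $Z$ by at most $1/m$. By Lemma~\ref{lemma:mcdiarmid}, it suffices to show that
\begin{equation}\label{eq:goal}
  m\,\E[Z]\leq\frac{2\Lambda\tau}{\rho}\sqrt{2m\log(4N_k)}.
\end{equation}
Let $(\xx_1',\ldots,\xx_m')$ be an independent copy of $X$. A supremum of expectations is at most the
expected supremum, and exchanging $\xx_i$ with $\xx_i'$ preserves the joint distribution. Thus,
\begin{equation}\label{eq:signs}
  m\,\E[Z]\leq\E\Big[\sup_{h\in\cH}\sum_{i=1}^m\sigma_i\big(\ell_h(\xx_i')-\ell_h(\xx_i)\big)\Big]
  \leq2\,\E\Big[\sup_{h\in\cH}\sum_{i=1}^m\sigma_i\ell_h(\xx_i)\Big].
\end{equation}
Now fix $X$ and let $A:=\{h(X)\colon h\in\cH\}$ and
$B:=\{g(X)\colon g\in\mathspan(\cC_k),\ \|g\|_1\leq1\}$.

\emph{The loss.} The vector $\ssig$ has mean zero and the same distribution as $-\ssig$. Hence,
\eqref{eq:ramp} and Lemma~\ref{lemma:sorting} with $F(z)=z$ give
\begin{align}
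  2\rho\,\E_{\ssig}\Big[\sup_{h\in\cH}\sum_{i=1}^m\sigma_i\ell_h(\xx_i)\Big]
  &\leq\E_{\ssig}[S_{\abs(A-\rho f(X))}(\ssig)]+\E_{\ssig}[S_{\abs(A)}(-\ssig)]\notag\\
  &\leq\E_{\ssig}[S_{A-\rho f(X)}(\ssig)]+\E_{\ssig}[S_A(\ssig)]
   =2\,\E_{\ssig}[S_A(\ssig)].\label{eq:loss}
\end{align}

\emph{The features.} Let $M:=\max\{S_{\abs(B)}(\ssig),S_{\abs(B)}(-\ssig)\}$. Every $g_j$ in the
definition of $\cH$ satisfies $\big|\sum_i\sigma_i|g_j(\xx_i)|\big|\leq\tau M$, so
$S_A(\ssig)\leq\Lambda\tau M$. Note also that
$S_B(\ssig)=\max_{t\in\cC_k}|\sum_i\sigma_it(\xx_i)|$. For $\lambda>0$,
\begin{align*}
  e^{\lambda\E_{\ssig}[M]}\leq\E_{\ssig}\big[e^{\lambda M}\big]
  &\leq2\,\E_{\ssig}\big[e^{\lambda S_{\abs(B)}(\ssig)}\big]
    &&\triangleright\text{ by Jensen's inequality and symmetry}\\
  &\leq2\,\E_{\ssig}\big[e^{\lambda S_B(\ssig)}\big]
    &&\triangleright\text{ by Lemma~\ref{lemma:sorting} with $F(z)=e^{\lambda z}$}\\
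  &\leq4\sum_{t\in\cC_k}\prod_{i=1}^m\cosh(\lambda t(\xx_i))
    &&\triangleright\text{ by $e^{|z|}\leq e^z+e^{-z}$ and independence}\\
  &\leq4N_k\,e^{m\lambda^2/2}
    &&\triangleright\text{ by $\cosh z\leq e^{z^2/2}$ and $|t(\xx_i)|\leq1$.}
\end{align*}
The choice $\lambda=\sqrt{2\log(4N_k)/m}$ yields $\E_{\ssig}[M]\leq\sqrt{2m\log(4N_k)}$ for every
$X$. By \eqref{eq:signs} and \eqref{eq:loss}, we have $m\,\E[Z]\leq(2\Lambda\tau/\rho)\,\E[M]$, and
\eqref{eq:goal} follows.
\end{proof}

\begin{corollary}[{\citealp[Theorem~6.7]{WP}}]
With probability at least $1-\delta$, the following holds for all $h=\sum_{j=1}^{2kn}w_j|g_j|$ with
$\sum_j|w_j|\leq\Lambda$, $\|g_j\|_1\leq\tau$, and $g_j\in\mathspan(\cU_j)$ for some
$\cU_j\in\Xi_k$:
\[
  \P_{\xx\sim\cD}[\sgn(h(\xx))\neq f(\xx)]\leq\hat R_{X,f,\rho}(h)
  +\frac{4\Lambda\tau}{\rho}\sqrt{\frac{2\log(2k|\Xi_k|)}{m}}
  +3\sqrt{\frac{\log(2\delta^{-1})}{2m}}.
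\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lemma:terms}, each such $h$ lies in $\cH$ and $\log(4N_k)\leq2\log(2k|\Xi_k|)$. Since
$2\sqrt2\leq4$, the claim follows from Theorem~\ref{thm:margin}.
\end{proof}

\section{Discussion}\label{sec:discussion}

We proved both generalization bounds of \citet{WP} under their original assumptions. The larger
simplification concerns the vanishing property, which is a deterministic consequence of $N_k^2$
sample means being accurate. The proof of the margin bound keeps the classical steps of
concentration, symmetrization, and an exponential moment. It no longer needs a contraction principle
for Lipschitz functions in either form, concentration of the empirical Rademacher complexity, or
suprema over tuples of order ideals.

The shorter proofs also give stronger results. \citet{WP} make their bounds explicit through
$|\Xi_k|\leq(nk)^k$, which leads to errors of order $\sqrt{k\log(2nk)/m}$ for fixed $\tau$,
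$\Lambda$, $\rho$, and $\delta$. With Lemma~\ref{lemma:size}, Theorems~\ref{thm:vanishing}
and~\ref{thm:margin} give errors of order $\sqrt{\log(2k)\log(2n)/m}$. In particular, the errors tend
to zero even if $n$ and the stopping threshold $k$ grow polynomially with the sample size.

\end{document}
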